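# A short proof of strong convergence for a viscosity gradient-projection algorithm in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** Okeke, Izuchukwu and Mewomo proved that a viscosity gradient-projection algorithm converges strongly to a point which minimizes a convex function with Lipschitz gradient and is fixed by a demicontractive mapping $T$. Their theorem assumes that such a point exists, that $I-T$ is demiclosed at $0$, and that the parameters satisfy standard control conditions. We give a short, self-contained proof under the same assumptions. Completing a square shows that a step can make insufficient progress only inside a closed ball which misses the solution set, and weak compactness shows that this happens only finitely often. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, no division into cases and no theory of averaged mappings. It also covers the forward–backward version for an inverse strongly monotone operator and a maximal monotone operator.

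**Keywords** Convex minimization · Viscosity approximation · Demicontractive mapping · Gradient projection · Monotone inclusion

**Mathematics Subject Classification** 47H09 · 47J25 · 90C25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $F(T)$ for the set of fixed points of a mapping $T$, and $\rightharpoonup$ for weak convergence.

**Definition 1.1** A mapping $T:C\to H$ is called

(i) a *contraction* with coefficient $k\in[0,1)$, if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y\in C$;

(ii) *$\psi$-demicontractive*, where $\psi\in[0,1)$, if $F(T)\neq\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+\psi\|x-Tx\|^2\quad\forall x\in C,\ p\in F(T);$$

(iii) *$\nu$-inverse strongly monotone* ($\nu$-ism), where $\nu>0$, if $\langle Tx-Ty,x-y\rangle\ge\nu\|Tx-Ty\|^2$ for all $x,y\in C$;

(iv) *demiclosed at* $0$, if $x_n\rightharpoonup x$ in $C$ and $Tx_n\to0$ imply $Tx=0$.

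The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is the only point of $K$ satisfying
$$\langle x-P_Kx,\;P_Kx-y\rangle\ge0\quad\forall y\in K.\tag{1.1}$$

We are concerned with the problem
$$\min_{x\in C}g(x),\tag{1.2}$$
whose solution set is denoted by $\Upsilon$. Here $g:C\to\mathbb R$ is convex and differentiable, in the sense that $g(y)=g(x)+\langle\nabla g(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $C$.

Xu [17] showed that the gradient-projection iterates $x_{n+1}=P_C(I-\lambda\nabla g)x_n$ need not converge in norm, and gave modifications which do. Cai and Shehu [6] used a Halpern-type modification to find a minimizer that is also fixed by a strict pseudocontraction. Okeke, Izuchukwu and Mewomo then obtained the following viscosity version for demicontractive mappings.

**Theorem 1.2** [10, Theorem 3.1] *Let $f:C\to C$ be a contraction with coefficient $k$, and let $T:C\to C$ be $\psi$-demicontractive with $I-T$ demiclosed at $0$. Suppose that $\nabla g$ is $L$-Lipschitz on $C$, $L>0$, and that $\Theta:=F(T)\cap\Upsilon\ne\emptyset$. Fix $\kappa\in[\psi,1)$, put $T_\kappa=\kappa I+(1-\kappa)T$, and define $\{x_n\}$ from $x_1\in C$ by*
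$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ y_n=P_C(I-\lambda_n\nabla g)w_n,\\ z_n=(1-t_n)y_n+t_nT_\kappa y_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nz_n,\end{cases}\tag{1.3}$$
*where $\alpha_n,\beta_n,t_n\in(0,1)$ and $\lambda_n\in(0,2/L)$ satisfy*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iv) $0<\liminf t_n\le\limsup t_n<1$.

*Then $\{x_n\}$ converges strongly to the point $z\in\Theta$ with $z=P_\Theta f(z)$.*

In [10] the demiclosedness hypothesis is worded "$T$ is demiclosed at $0$". The proof there uses it for $I-T$, and Example 5.1 shows that this reading is necessary.

**Remark 1.3** The arguments we know for results of this kind first bound the iterates and then appeal to a lemma on real sequences. The proof in [10] uses a lemma of Maingé and Măruşter [9]. Other proofs use Maingé's two-case method [8], or its convenient reformulation by Saejung and Yotkaew [13]. A recent finite-dimensional treatment of Halpern's iteration also rests on a sequence lemma [3, Lemma 3.1]. One can instead invoke a general convergence theorem for sequences of quasi-nonexpansive mappings, such as that of Aoyama and Kohsaka [1], but this moves the convergence argument into the cited theorem. In addition, [10] handles the gradient step through the Baillon–Haddad theorem [2], the composition rule for averaged mappings and Browder's demiclosedness principle.

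Our aim is to prove Theorem 1.2 without any of these tools. The whole argument rests on one inequality, (3.5) below. It also gives the forward–backward theorem of [10] and allows conditions (iii) and (iv) to be relaxed. Remark 3.4 compares it with the earlier proofs and records what it owes to them.

## 2 Preliminaries

Besides (1.1) and Banach's contraction principle, the main proof uses two textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so continuous convex functions on them are weakly lower semicontinuous. We also use the expansion
$$\|(1-s)a+sb\|^2=(1-s)\|a\|^2+s\|b\|^2-s(1-s)\|a-b\|^2.\tag{2.1}$$

Expanding $\|Tx-p\|^2$ turns the inequality in Definition 1.1(ii) into
$$2\langle x-Tx,\,x-p\rangle\ge(1-\psi)\|x-Tx\|^2.\tag{2.2}$$
Conversely, if $p\in C$ satisfies (2.2) for every $x\in C$, then the choice $x=p$ gives $Tp=p$. Since (2.2) is affine in $p$, the set $F(T)$ is closed and convex.

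Our only lemma is a form of the three-point inequality, which on the whole space is a known consequence of the Baillon–Haddad theorem [15, Lemma B.1]. We prove it directly, using only points of $C$.

**Lemma 2.1** *Let $g$ be convex with $L$-Lipschitz gradient on $C$, and let $z\in\Upsilon$. Then*
$$\langle\nabla g(w),\,y-z\rangle\ge-\tfrac L4\|w-y\|^2\quad\forall w,y\in C.$$

*Proof* Whenever $m\pm d\in C$, we have
$$0\le g(m+d)+g(m-d)-2g(m)=\int_0^1\langle\nabla g(m+sd)-\nabla g(m-sd),d\rangle\,ds\le L\|d\|^2.$$
For $N\ge2$ and $0\le j<N$, put $p_j=z+\frac jN(w-z)$ and $q_j=p_j+\frac1N(y-z)$. These are convex combinations of $z,w,y$. For $j<N-1$, the segments $[p_j,q_{j+1}]$ and $[p_{j+1},q_j]$ have a common midpoint, and $p_{j+1}-q_j=(w-y)/N$. The lower bound above for the first segment and the upper bound for the second give
$$g(q_{j+1})-g(p_{j+1})\ge g(q_j)-g(p_j)-\tfrac{L}{4N^2}\|w-y\|^2.$$
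Sum over $j$, noting that $g(q_0)\ge g(z)=g(p_0)$. By convexity,
$$\langle\nabla g(q_{N-1}),y-z\rangle\ge N\big(g(q_{N-1})-g(p_{N-1})\big)\ge-\tfrac L4\|w-y\|^2.$$
Finally, $q_{N-1}\to w$ as $N\to\infty$. □

## 3 Main Results

**Theorem 3.1** *Under the hypotheses of Theorem 1.2, exactly one point $z\in\Theta$ satisfies $z=P_\Theta f(z)$, and the sequence $\{x_n\}$ generated by (1.3) converges strongly to $z$.*

*Proof* The sets $F(T)$ and $\Upsilon$ are closed and convex, so $P_\Theta f$ is a contraction of $C$ and has a unique fixed point $z$. Put
$$\gamma_n=(1-k)\alpha_n,\qquad u=z+\frac{f(z)-z}{1-k},\qquad\rho=\|u-z\|.$$
Since $u-z$ is a positive multiple of $f(z)-z$, (1.1) gives $z=P_\Theta u$. Thus $\rho$ is the distance from $u$ to $\Theta$.

*Step 1: from $x_n$ to $w_n$.* By the definitions of $w_n$ and $u$,
$$(1-\gamma_n)(w_n-z)+\gamma_n(w_n-u)=(1-\alpha_n)(x_n-z)+\alpha_n\big(f(x_n)-f(z)\big).$$
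The right side has norm at most $(1-\gamma_n)\|x_n-z\|$. Square, expand the left side by (2.1), and divide by $1-\gamma_n$. As $\gamma_n/(1-\gamma_n)\ge\gamma_n$, we get
$$\|w_n-z\|^2\le(1-\gamma_n)\|x_n-z\|^2+\gamma_n\big(\rho^2-\|w_n-u\|^2\big).\tag{3.1}$$

*Step 2: from $w_n$ to $x_{n+1}$.* By (1.1) and Lemma 2.1,
$$\langle w_n-y_n,\,y_n-z\rangle\ge\lambda_n\langle\nabla g(w_n),\,y_n-z\rangle\ge-\tfrac{\lambda_nL}{4}\|w_n-y_n\|^2.\tag{3.2}$$
Expanding $\|(w_n-y_n)+(y_n-z)\|^2$ therefore gives
$$\|y_n-z\|^2\le\|w_n-z\|^2-\big(1-\tfrac{\lambda_nL}2\big)\|w_n-y_n\|^2.\tag{3.3}$$
The last two lines of (1.3) say that $x_{n+1}=y_n-s_n(y_n-Ty_n)$, where $s_n=(1-\kappa)\beta_nt_n$. Hence, by (2.2),
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-s_n(1-\psi-s_n)\|y_n-Ty_n\|^2.\tag{3.4}$$
Here $s_n(1-\psi-s_n)\ge(1-\kappa)^2\beta_nt_n(1-\beta_nt_n)$, because $\kappa\ge\psi$. By (ii)–(iv), some $c>0$ is a lower bound for both $1-\lambda_nL/2$ and $s_n(1-\psi-s_n)$ for all $n$. Adding (3.1), (3.3) and (3.4), we obtain
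$$\|x_{n+1}-z\|^2\le(1-\gamma_n)\|x_n-z\|^2+\gamma_n(\rho^2-E_n),\tag{3.5}$$
where
$$E_n=\|w_n-u\|^2+\frac c{\gamma_n}\Big(\|w_n-y_n\|^2+\|y_n-Ty_n\|^2\Big).$$

*Step 3: for each $\varepsilon>0$, we have $E_n\ge\rho^2-\varepsilon$ for all large $n$.* Suppose that $E_n<\rho^2-\varepsilon$ along a subsequence. Along it, $w_n$ stays in a ball about $u$, and since $\gamma_n\to0$, both $w_n-y_n$ and $y_n-Ty_n$ tend to $0$. Passing to a further subsequence, $w_n$ and $y_n$ converge weakly to a point $q\in C$ with $\|q-u\|^2\le\rho^2-\varepsilon$.

Demiclosedness gives $q\in F(T)$. By convexity, the Lipschitz condition, the first inequality in (3.2), and (ii),
$$g(y_n)-g(z)\le\langle\nabla g(y_n),y_n-z\rangle\le\big(L+\lambda_n^{-1}\big)\|w_n-y_n\|\,\|y_n-z\|\to0\tag{3.6}$$
along this subsequence. So $g(q)\le g(z)$ by weak lower semicontinuity. Thus $q$ is a point of $\Theta$ at distance less than $\rho$ from $u$, which is impossible.

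*Step 4: conclusion.* Fix $\varepsilon>0$. By (3.5) and Step 3, for all $n$ from some $n_0$ on,
$$\|x_{n+1}-z\|^2-\varepsilon\le(1-\gamma_n)\big(\|x_n-z\|^2-\varepsilon\big)\le\dots\le\big(\|x_{n_0}-z\|^2-\varepsilon\big)\prod_{j=n_0}^n(1-\gamma_j).$$
The product tends to $0$ because $\sum\gamma_j=\infty$. Hence $\limsup\|x_n-z\|^2\le\varepsilon$ for every $\varepsilon>0$. □

The proof also permits $\beta_nt_n$ to approach $0$ or $1$.

**Corollary 3.2** *Theorem 3.1 remains true when* (iii) *and* (iv) *are replaced by*
$$\frac{\alpha_n}{\beta_nt_n(1-\beta_nt_n)}\to0.$$

*Proof* In $E_n$, give $\|y_n-Ty_n\|^2$ the coefficient $s_n(1-\psi-s_n)/\gamma_n$ supplied by (3.4). This coefficient tends to infinity, which is all that Step 3 requires. □

We turn to the inclusion $0\in(A+B)x$, treated in [10, Theorem 3.6]. Here we quote two standard results [4]. The sum of a maximal monotone operator and a Lipschitz monotone mapping defined on all of $H$ is maximal monotone. A maximal monotone operator $M$ has a closed convex set of zeros, and $e_n\in My_n$, $y_n\rightharpoonup q$, $e_n\to0$ together imply $0\in Mq$.

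**Theorem 3.3** *Let $A:H\to H$ be $\nu$-ism and $B:H\to2^H$ maximal monotone. Let $f,T,\kappa,\alpha_n,\beta_n,t_n$ be as in Theorem 1.2 with $C=H$, and suppose that $\Theta:=F(T)\cap(A+B)^{-1}0\neq\emptyset$. Let $\lambda_n>0$ satisfy $0<\liminf\lambda_n\le\limsup\lambda_n<2\nu$. Generate $\{x_n\}$ by (1.3), with its second line replaced by*
$$y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n).$$
*Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_\Theta f(z)$.*

*Proof* The mapping $A$ is monotone and $L$-Lipschitz with $L=1/\nu$. So $A+B$ is maximal monotone, and $\Theta$ is closed and convex. Discarding finitely many terms, we may assume $\lambda_n<2/L$. Only (3.2) and (3.6) need replacing in the preceding proof.

We have $b_n:=(w_n-y_n)/\lambda_n-Aw_n\in By_n$ and $-Az\in Bz$. Put $d_n=\|Aw_n-Az\|$. The monotonicity of $B$ and the $\nu$-ism property give
$$\lambda_n^{-1}\langle w_n-y_n,y_n-z\rangle\ge\langle Aw_n-Az,y_n-z\rangle\ge\nu d_n^2-d_n\|w_n-y_n\|\ge-\tfrac L4\|w_n-y_n\|^2,$$
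which replaces (3.2). In Step 3, the element $Ay_n+b_n$ of $(A+B)y_n$ has norm at most $(L+\lambda_n^{-1})\|w_n-y_n\|\to0$. Hence $0\in(A+B)q$. □

**Remark 3.4** We compare the proof of Theorem 3.1 with those described in Remark 1.3.

(i) *The iterates need not be bounded in advance.* The usual viscosity estimate has an error term such as $\langle f(z)-z,w_n-z\rangle$. This term is positive on a half-space, so a separate bound is needed before weak limits can be taken. The error term in (3.1) is positive only on a ball, and that ball supplies the compactness.

(ii) *No sequence lemma or case distinction is needed.* We never ask whether $\|x_n-z\|$ is eventually monotone. Indeed, Step 3 holds for an arbitrary sequence $\{w_n\}$ in $C$, with $y_n$ defined from $w_n$ as in (1.3). It is the classical convergence argument for quadratic penalties [7], applied to minimizing $\|w-u\|^2$ over $\Theta$.

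(iii) *The gradient step needs no operator theory.* Lemma 2.1 and (3.6) replace the averaged decomposition, Browder's principle and the extraction of a convergent subsequence of step sizes. If $\nabla g$ is granted to be $1/L$-ism, as in [10], even Lemma 2.1 reduces to one line, namely the display in the proof of Theorem 3.3 together with $\langle\nabla g(z),y-z\rangle\ge0$. The Baillon–Haddad theorem gives that property on open convex sets [11, 16], but it can fail on $C$ (Example 5.2).

(iv) *Several ingredients are borrowed.* Dividing the residuals by $\alpha_n$ is the idea behind the quantity $\Gamma_n$ of [10], which follows [9] and is the closest precursor of $E_n$. Error terms of the form $\|u-z\|^2-\|u-\cdot\|^2$ occur in Saejung's analysis of Halpern's iteration in CAT(0) spaces [12]. Suzuki [14] reduced viscosity iterations to Halpern iterations. Step 4 is the usual telescoping argument for such recursions. Our contribution is to choose the anchor $u$ so that the viscosity step has the form (3.1), to use its quadratic term for compactness, and to prove Lemma 2.1 inside $C$.

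## 4 Applications

Let $Q$ be a nonempty closed convex subset of a second real Hilbert space $H_2$, and let $D:H\to H_2$ be a nonzero bounded linear operator. The split feasibility problem asks for a point of $\Omega=\{x\in C:Dx\in Q\}$. We recover the application given in [10, Theorem 4.1].

**Theorem 4.1** *Let $f,T,\kappa$ and the parameters be as in Theorem 1.2 with $L=\|D\|^2$, and suppose that $F(T)\cap\Omega\ne\emptyset$. Then (1.3), with $\nabla g=D^*(I-P_Q)D$, converges strongly to the unique point $z$ with $z=P_{F(T)\cap\Omega}f(z)$.*

*Proof* The function $g(x)=\frac12\|Dx-P_QDx\|^2$ is convex, and its gradient $D^*(I-P_Q)D$ is $\|D\|^2$-Lipschitz [5]. Since $\Omega\ne\emptyset$, the minimum of $g$ on $C$ is $0$ and $\Upsilon=\Omega$. Apply Theorem 3.1. □

## 5 Examples

**Example 5.1** Demiclosedness must be imposed on $I-T$ rather than on $T$. Take $H=\mathbb R$, $C=[1,3]$, $g=0$ and $f\equiv3$. Let $Tx=1$ for $x\le2$ and $Tx=2$ for $x>2$. Then $\Theta=F(T)=\{1\}$, and $T$ is $\psi$-demicontractive for every $\psi\in[0,1)$. It is also vacuously demiclosed at $0$, since $Tx\ge1$. However, $x_n>2$ implies $y_n=w_n>2$ and $x_{n+1}=(1-s_n)y_n+2s_n>2$. So the sequence starting at $x_1=3$ does not converge to $1$.

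**Example 5.2** The gradient need not be inverse strongly monotone on $C$. Take $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $g(a,b)=ab$. The restriction of $g$ to $C$ is zero, hence convex, and $\nabla g(a,0)=(0,a)$ is $1$-Lipschitz. For distinct $x,x'\in C$ we have $\nabla g(x)\ne\nabla g(x')$, although $\langle\nabla g(x)-\nabla g(x'),x-x'\rangle=0$. Lemma 2.1 and Theorem 3.1 still apply.
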